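# Noise can prolong memories in neural networks with slow synaptic facilitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic facilitation raises the critical temperature of an autoassociative network, but so does an increase of its static weights. We ask whether facilitation achieves anything that such an increase cannot, and we find an answer in the lifetime of a retrieved pattern. We consider $N$ stochastic neurons with facilitating, non-depressing synapses and a small positive load. The release parameter $U$ is small, while $U\tau_{fac}$ and $UT$ are fixed. We prove that an explicit curve divides the memory phase in two. On one side the logarithm of the mean lifetime is of order $N$, provided $U$ is not exponentially small in $N$. On the other it is of order $N\tau_{fac}$, and the memory survives repeated overwriting of all the neurons. When $U\tau_{fac}$ exceeds a critical value both regimes occur, and raising the temperature can lengthen the lifetime by a factor exponential in $N\tau_{fac}$.

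## I. Introduction

A network whose links change with use holds information both in its units and in its links. A standard example is the Hopfield network [1] with short-term synaptic facilitation (STF) [2]. Mejias, Hernandez-Gomez and Torres [3] found, by simulations and an approximate mean-field theory, that STF extends its memory phase up to temperatures close to $1/U$, where $U$ is the release parameter. This is also the critical temperature of a static network with all synapses held at full strength. The phase diagram therefore says little about whether the synaptic dynamics itself protects a memory from noise.

Several earlier works suggest that it does. Koulakov [4] calculated how slow synaptic currents delay the decay of persistent activity. Miller [5] found that STF lengthens the dwell times of a bistable circuit, and Seeholzer *et al.* [6] that it reduces diffusion along a continuous attractor. The idea that facilitated synapses can restore interrupted activity is due to Mongillo, Barak and Tsodyks [7]. Resistance to noise through combined fast and slow positive feedback was proposed for cell signalling in [8].

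Mathematical studies have treated mean-field limits and quasi-stationarity in homogeneous populations with short-term plasticity [9–11]. At extensive load, dynamical mean-field theory has been applied to fast Hebbian plasticity, which is a different mechanism [12,13]. To our knowledge, the order of the lifetime has not been established for a Hopfield network with STF, and no transition in that order has been reported.

In this work we find such a transition and locate it exactly in the limit of small $U$. The results concern the stochastic model of [3] without depression, and they allow a number of patterns proportional to $N$. They imply that the lifetime can increase with the temperature. It can also collapse as $\tau_{fac}$ grows, although the critical temperature keeps rising.

## II. The model

There are $N$ neurons $s_i\in\{0,1\}$ and $P=\alpha N$ patterns with independent, unbiased entries $\xi_i^\mu\in\{0,1\}$. With $\epsilon_i^\mu=2\xi_i^\mu-1$, the weights are $\omega_{ij}=N^{-1}\sum_\mu\epsilon_i^\mu\epsilon_j^\mu$ for $i\ne j$, and $\omega_{ii}=0$. The neurons are updated in parallel, independently given the past, according to

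$$
\Pr[s_i(t+1)=1]=\tfrac12\{1+\tanh[2(h_i(t)-\theta_i)/T]\}.
$$

Here $h_i=\sum_j\omega_{ij}u_js_j$ and $\theta_i=\frac12\sum_j\omega_{ij}$. The facilitation variables obey

$$
u_j(t+1)=u_j(t)+\frac{1-u_j(t)}{\tau_{fac}}+(1-Uu_j(t))s_j(t).
$$

This is the model of [3] with the depression variables set to one and $U=U_{SE}$.

The high critical temperatures of [3] occur at small $U$. To study that regime we put

$$
v_j=Uu_j,\qquad \vartheta=UT,\qquad \kappa=U\tau_{fac},\qquad a=1/\kappa,
$$

and keep $\kappa$ and $\vartheta$ fixed. Let $W=(\omega_{ij})$ and $g(y)=\frac12[1+\tanh(y/\vartheta)]$. Products and functions of vectors are taken componentwise. The firing probabilities at time $t+1$ and the synaptic dynamics become

$$
p_t=g\big(W(2v(t)s(t)-U\mathbf 1)\big),\tag{1}
$$

$$
v(t+1)=v(t)+U\big[(1-v(t))s(t)-av(t)+aU\big].\tag{2}
$$

We assume $U(1+a)\le1$, so that $v$ stays in $[0,1]^N$.

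On $\mathbb R^N$ we use the norm $\|y\|^2=N^{-1}\sum_iy_i^2$. We write $\mathbf 1_+=\xi^1$ and $\mathbf 1_-=\mathbf 1-\xi^1$ for the first pattern and its antipattern.

## III. Results

Suppose that the neurons with $\epsilon_i^1=\pm1$ fire at rates $p_\pm=(1\pm m)/2$. For small $U$ their synapses settle near $v_\pm=p_\pm/(a+p_\pm)$. Self-consistency at vanishing load requires

$$
m=\tanh\frac{G(m)}{\vartheta},\qquad
G(m)=v_+p_+-v_-p_-=m\Big[1-\frac4{(\kappa+2)^2-\kappa^2m^2}\Big].\tag{3}
$$

Equations of this type were derived in [14]. Here they serve only to define the state that we study.

Both $G(m)/m$ and $m/\operatorname{artanh}m$ are positive and decreasing on $(0,1)$. Hence Eq. (3) has a positive root exactly when

$$
\vartheta<\vartheta_c=1-\frac4{(\kappa+2)^2}.\tag{4}
$$

The root is unique, and it decreases continuously from 1 to 0 as $\vartheta$ goes from 0 to $\vartheta_c$. From now on $m$ denotes this root, and

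$$
p^*=p_+\mathbf 1_++p_-\mathbf 1_-,\qquad v^*=v_+\mathbf 1_++v_-\mathbf 1_-,\qquad \tilde v=v_-\mathbf 1_++v_+\mathbf 1_- .
$$

Fix a small tolerance $r$. The network *retrieves the pattern* at time $t$ if $\|v(t)-v^*\|\le r$, and it *retrieves the antipattern* if $\|v(t)-\tilde v\|\le r$.

This definition also controls the neural activity. With $w=v-v^*$, Eq. (2) reads

$$
U(1-v^*)(s(t)-p^*)=w(t+1)-w(t)+U(a+s(t))w(t)-aU^2 .
$$

Sum this over a period of retrieval lasting at least $1/U$ steps. The vector of time-averaged firing rates is then seen to lie within $O(r+U)$ of $p^*$.

The pattern is *erased* at the first time that the synaptic overlap $\Lambda(t)=N^{-1}\sum_i\epsilon_i^1v_i(t)$ is nonpositive. Its *lifetime* $\mathcal T$ is the total number of steps at which it is retrieved before being erased. Thus a small excursion followed by a return does not end the count. Unless stated otherwise, $v(0)=v^*$ and the $s_i(0)$ are independent with means $p_i^*$.

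The transition is described by the function

$$
K(m)=\frac2{1-m^2}\Big(\frac m{d(m)}-1\Big),\qquad
d(m)=\max_{\psi\ge0}\frac{\varphi\tanh\psi-m\psi}{\varphi+\psi},\tag{5}
$$

where $\varphi=\operatorname{artanh}m$.

**Theorem.** *Fix $\kappa>0$ and $0<\vartheta<\vartheta_c$ with $\kappa\neq K(m)$. For every sufficiently small $r>0$ there are $\alpha_0,U_0,c_0,C_0>0$ such that the following holds for large $N$ and $1\le P\le\alpha_0N$, outside a set of patterns of probability at most $e^{-c_0N}$. Probabilities and expectations below refer to the dynamics.*

*(i) Protected regime. If $\kappa<K(m)$, then for all $0<U\le U_0$,*

$$
e^{c_0N/U}\le \mathbb E\,\mathcal T\le e^{C_0N/U}.
$$

*Moreover, let $s(0)$ be arbitrary. Let an adversary who knows the past overwrite all of $s$ at no more than $c_0/U$ of any $\lceil1/U\rceil$ consecutive steps. With probability at least $1-e^{-c_0N/U}$, the network still retrieves the pattern at every time $t\le e^{c_0N/U}$.*

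*(ii) Fragile regime. If $\kappa>K(m)$, then for all $e^{-c_0N}\le U\le U_0$,*

$$
e^{c_0N}\le \mathbb E\,\mathcal T\le e^{C_0N}.
$$

*Moreover, one inverted step reverses the memory. If $v(0)=v^*$ and $s(0)=\mathbf 1_-$, then with probability at least $1-e^{-c_0N}$ the network retrieves the antipattern whenever $C_0/U\le t\le C_0/U+e^{c_0N}$.*

The proof is in the Appendix. The mechanism can be seen by freezing the synapses at $v^*$. The field along the pattern then evolves by

$$
y\mapsto f(y)=D+J\tanh(y/\vartheta),\qquad J=\frac{v_++v_-}2,\quad D=\frac{v_+-v_-}2 .\tag{6}
$$

This is a Curie–Weiss magnet in a field $D$ supplied by the synapses, and $\kappa=K(m)$ is its spinodal.

In the fragile regime $f$ has a second stable fixed point. A brief fluctuation can put the neurons there, and the synapses then follow at no further cost. In the protected regime the neurons return after any brief fluctuation. The noise must then oppose them for a time of order $\tau_{fac}$, at a cost of order $N$ per step. The proof shows that the same scalar condition also excludes a quick escape towards any of the other $P-1$ patterns.

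**Corollary.** *The number $\kappa_*=\min_{0<m<1}K(m)$ exists and is positive.*

*(a) If $\kappa<\kappa_*$, every $\vartheta\in(0,\vartheta_c)$ is protected.*

*(b) If $\kappa>\kappa_*$, some temperatures are fragile, while those near $0$ and near $\vartheta_c$ are protected. Hence there are $\vartheta_1<\vartheta_2$ such that, for sufficiently small fixed $r$, $U$ and load, large $N$ and typical patterns,*

$$
\mathbb E\,\mathcal T(\vartheta_2)\ge e^{c'N\tau_{fac}}\;\mathbb E\,\mathcal T(\vartheta_1),
$$

*where $c'>0$ does not depend on $N$ or $U$.*

*(c) For fixed $\vartheta\in(0,1)$, the network is protected when $\kappa$ is just large enough for retrieval, and fragile for all large $\kappa$.*

*Proof.* By Lemma 1 below, $K$ is positive and continuous, and it diverges at $0$ and $1$. Since $m$ sweeps $(0,1)$ as $\vartheta$ varies, (a) and (b) follow from the Theorem. For (c), $m\to0$ at the onset of retrieval. As $\kappa\to\infty$, $m$ tends to the positive root of $m=\tanh(m/\vartheta)$, so $K(m)$ stays bounded. ∎

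As an illustration, not used in any proof, numerical evaluation of Eq. (5) gives $\kappa_*\approx60$, attained near $m=0.81$. For $\kappa=100$ the fragile temperatures are approximately $0.50<\vartheta<0.90$, while $\vartheta_c\approx0.9996$.

The approximation in [3] amounts to replacing $G$ by its chord, and it gives $UT_c\to\kappa/(1+\kappa)$ in our scaling. This is strictly smaller than $\vartheta_c$. The Theorem therefore also proves retrieval, at positive load, above the critical temperature estimated there.

## IV. Discussion

No static network with the same ratio of coupling to noise can behave as in part (i). In such a network the state consists of $s$ alone, and every configuration has probability at least $e^{-CN}$ at each step, by the estimate leading to Eq. (A.16). The initial condition is therefore forgotten within a time $e^{O(N)}$. STF exceeds this bound with $v_j\le1$ throughout, so the gain comes from the dynamics of the synapses rather than their strength.

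Heating helps because it removes the second stable state of the neurons before it removes the memory. Temperature-induced bistability is known in an Ising model with instantaneous feedback [15]. The present effect is different: pattern and antipattern are stable on both sides of the transition, and Eq. (3) has no singularity there.

Several questions remain open. We have determined the order of $\log\mathbb E\,\mathcal T$ but not its constant, and we have not treated the curve $\kappa=K(m)$ or synaptic depression. The constants $\alpha_0$ and $U_0$ are not explicit, so we do not claim that the gain from heating is visible at physiological values of $U$. Finally, the upper bound in (ii) concerns time spent in retrieval. It does not exclude a long stay in some other state, such as a mixture of patterns.

## V. Appendix: Proof of the theorem

The constants $c,C>0$ depend only on $\kappa$ and $\vartheta$, and they may change from line to line. A small number $\delta\in(0,1)$ will be chosen last. We always assume

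$$
\alpha\le\delta^2/16,\qquad U\le\min\{\delta,\ a\delta^2,\ 1/(1+a)\}.
$$

### A. The scalar problem

Let $y_*=G(m)=D+Jm$, so that $f(y_*)=y_*$. Let $\chi(y)$ be the derivative of $\tanh(\cdot/\vartheta)$ at $y$, and let $\lambda(y)\le1/\vartheta$ be the supremum of the slopes of its chords issuing from $y$. Both functions are even. Put $\chi_*=\chi(y_*)$ and $\rho=J\lambda(y_*)$.

**Lemma 1.** *(a) $G'(m)=J+\frac12\sum_\pm v_\pm(1-v_\pm)$ and $\chi_*G'(m)<1$. In particular $J\chi_*<1$.*

*(b) If $\kappa<K(m)$, then $\rho<1$. If $\kappa>K(m)$, then $f(y_0)<y_0$ for some $y_0<0$.*

*(c) $K$ is positive and continuous on $(0,1)$ and diverges at both ends.*

*Proof.* (a) The derivative of $p^2/(a+p)$ is $v+v(1-v)$, where $v=p/(a+p)$. This gives the formula. Since $G(m)/m$ decreases, $G'(m)\le y_*/m$. Strict concavity gives $\chi_*<m/y_*$.

(b) The number $\rho$ is the supremum of $(f(y)-y_*)/(y-y_*)$. This ratio extends continuously to $y_*$ and vanishes at infinity. For $y\ge0$ it is at most $1-D/y_*$, by concavity. For $y<0$ it is below one exactly when $f(y)>y$.

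Put $y=-\vartheta\psi$ and use $\vartheta=(D+Jm)/\varphi$. Then

$$
f(y)-y=\frac{J(\varphi+\psi)}{\varphi}\Big[\frac DJ-\frac{\varphi\tanh\psi-m\psi}{\varphi+\psi}\Big].
$$

A direct calculation gives $D/J=m/[1+\kappa(1-m^2)/2]$. Hence $D/J-d(m)$ has the sign of $K(m)-\kappa$, which proves (b).

(c) The numerator in the definition of $d$ is positive exactly for $0<\psi<\varphi$. So $d$ is continuous and $0<d<m$. The numerator is at most $\psi(\varphi-m)$, so $d=O(m^3)$ as $m\to0$. For $m$ near 1, separating the cases $\psi\le1$ and $\psi\ge1$ gives

$$
m-d=\min_{0\le\psi\le\varphi}\frac{\varphi(m-\tanh\psi)+2m\psi}{\varphi+\psi}\ge\min\Big\{\frac{m-\tanh1}2,\frac m\varphi\Big\}.
$$

Since $(1-m^2)\varphi\to0$, $K$ diverges there too. ∎

### B. Typical patterns

As in the rigorous theory of the static model [16,17], we control the interference between patterns by estimates that are uniform in the state.

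Let $X$ be the $N\times P$ matrix with rows $\epsilon_i$. Put $\Pi y=N^{-1}X^{\mathsf T}y$ and $\Pi_\pm y=2\Pi(\mathbf 1_\pm y)$. On $\mathbb R^P$, $|\cdot|$ is the Euclidean norm and $e_1$ is the first basis vector. For $\epsilon$ uniform on $\{\pm1\}^P$, define

$$
Q(M)=\mathbb E[\epsilon\tanh(\epsilon\cdot M/\vartheta)].
$$

Then $Q(ye_1)=\tanh(y/\vartheta)e_1$. We have Bessel's inequality $|\mathbb E[\epsilon F]|^2\le\mathbb EF^2$ and the moment bound $\mathbb E(\epsilon\cdot k)^4\le3|k|^4$. They show that $Q$ is $1/\vartheta$-Lipschitz and that, with $x=|M-ye_1|$,

$$
|Q(M)-Q(ye_1)|\le\min\{\lambda(y)x,\ \chi(y)x+Cx^2\}.\tag{A.1}
$$

**Lemma 2.** *Given $\delta$, there are $\alpha_1,c_1>0$ such that, for large $N$ and $\alpha\le\alpha_1$, the following hold with probability at least $1-e^{-c_1N}$. For all $k\in\mathbb R^P$, $y\in\mathbb R^N$, $|M|,|M'|\le4$ and $w\in[-1,1]^N$,*

$$
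\|Xk\|\le2|k|,\qquad|\Pi y|\le2\|y\|,\tag{A.2}
$$

$$
|\Pi_\pm\mathbf 1\mp e_1|\le\delta,\qquad\big|\Pi_\pm g(XM)-\tfrac12(Q(M)\pm e_1)\big|\le\delta,\tag{A.3}
$$

$$
\big|\Pi[w(g(XM)-g(XM'))]\big|\le\|w\|\,|M-M'|/\vartheta+\delta.\tag{A.4}
$$

*Proof.* Fix a unit vector $k$ and a function $F$ with $|F|\le2$. The variables $(\epsilon_i\cdot k)F(\epsilon_i)$ and $(\epsilon_i\cdot k)^2F(\epsilon_i)$ are subexponential with absolute constants. By Bernstein's inequality [18], each of their averages over $i$ differs from its mean by more than $\delta'\le1$ with probability at most $2e^{-c\delta'^2N}$. A $\frac14$-net of the sphere with at most $9^P$ points extends these bounds to all unit $k$, with error $2\delta'$.

Taking $F=1$ gives the first part of (A.2), and the second is its dual. For fixed $M$ we also obtain (A.3). The means are as stated because $\mathbb E[\epsilon^1\epsilon\tanh(\epsilon\cdot M/\vartheta)]=0$, by the symmetry $\epsilon\to-\epsilon$.

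For fixed $M,M'$ let $\Delta=g(XM)-g(XM')$. The moment bound gives

$$
\|(Xk)\Delta\|^2\le\frac{3|M-M'|^2}{4\vartheta^2}+2\delta'.
$$

Since $k\cdot\Pi(w\Delta)\le\|w\|\,\|(Xk)\Delta\|$, this proves (A.4) for all $w$, with error $\sqrt{2\delta'}$.

Finally, let $M,M'$ range over a $\delta'$-net of the ball, which has at most $(9/\delta')^P$ points. By (A.2), all the expressions are $C$-Lipschitz in $M$ and $M'$. Choose $\delta'$ small in terms of $\delta$, and then choose $\alpha_1$ small enough for the union bound. ∎

From now on the patterns satisfy Lemma 2. For $b=(b_+,b_-)\in[0,1]^2$ write

$$
[b]=b_+\mathbf 1_++b_-\mathbf 1_-,\qquad f_b(y)=b_+g(y)-b_-g(-y).
$$

Thus $f=f_{(v_+,v_-)}$. Equation (A.3) yields

$$
\big|\Pi(2[b]g(XM))-f_b(y)e_1\big|\le\tfrac12(b_++b_-)\,|Q(M)-Q(ye_1)|+2\delta.\tag{A.5}
$$

### C. Thermal noise

Let $M_t=\Pi(2v(t)s(t))$, so that $|M_t|\le4$, and let $q_t=g(XM_t)$. Define smoothed synapses $z_t\in[0,1]^N$ by

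$$
z_0=v(1),\qquad z_{t+1}=z_t+U[(1-z_t)q_t-az_t].\tag{A.6}
$$

With $\zeta_t=s(t+1)-p_t$, the noise enters through

$$
\nu_t=|\Pi(2v(t+1)\zeta_t)|\le4,
$$

$$
B_0=0,\qquad B_{t+1}=(1-aU)B_t+U(1-v(t+1))\zeta_t .
$$

Let $\mathcal G(\ell,n)$ be the event that $\|B_t\|\le\delta$ and $\nu_t+\dots+\nu_{t+\ell-1}\le\delta\ell$ for all $0\le t\le n$.

**Lemma 3.** *For any initial state and $\ell\in\{1,\lceil1/U\rceil\}$,*

$$
\Pr[\mathcal G(\ell,n)^c]\le2(n+1)e^{-c\delta^2N\ell}.\tag{A.7}
$$

*On $\mathcal G(\ell,n)$, for $t\le n$,*

$$
\|v(t)-z_t\|\le C\delta,\qquad|M_{t+1}-\Pi(2z_tq_t)|\le\nu_t+C\delta.\tag{A.8}
$$

*Proof.* Suppose that a random vector $Y\in\mathbb R^j$ satisfies $\mathbb Ee^{k\cdot Y}\le e^{\sigma^2|k|^2/2}$ for all $k$. Averaging over a centred Gaussian $k$ of covariance $I/(2\sigma^2)$ gives $\mathbb Ee^{|Y|^2/(4\sigma^2)}\le2^{j/2}$.

Given the history up to time $t$, the vector $v(t+1)$ is known. The entries of $\zeta_t$ are then independent and centred, with range one. By Hoeffding's lemma and (A.2), the hypothesis above holds conditionally for $\Pi(2v(t+1)\zeta_t)$, with $\sigma^2=4/N$. Successive conditioning gives it for $B_t$, with

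$$
\sigma^2=\tfrac14U^2\sum_{j\ge0}(1-aU)^{2j}\le \frac U{4a}.
$$

Therefore

$$
\mathbb E[e^{N\nu_t^2/16}\mid\text{history}]\le2^{P/2},\qquad\mathbb Ee^{aN\|B_t\|^2/U}\le2^{N/2}.
$$

If $\ell$ consecutive $\nu_t$ have sum above $\delta\ell$, their squares have sum above $\delta^2\ell$. This has probability at most $e^{-\delta^2N\ell/32}$. Likewise $\Pr[\|B_t\|>\delta]\le e^{-a\delta^2N/(2U)}$. A union bound gives (A.7).

Since $W=X\Pi-\alpha I$ has operator norm at most 4, we have $\|p_t-q_t\|\le C(\alpha+U)\le C\delta$. The vector $\Delta_t=v(t+1)-z_t-B_t$ starts at zero and satisfies

$$
\Delta_{t+1}=(1-U(a+q_t))\Delta_t+U\big[-q_tB_t+(1-v(t+1))(p_t-q_t)+aU\big].
$$

Hence $\|\Delta_{t+1}\|\le(1-aU)\|\Delta_t\|+CU\delta$, and so $\|v(t+1)-z_t\|\le C\delta$. Together with $\|v(t+1)-v(t)\|\le CU$ and (A.2), this gives (A.8). ∎

### D. Stability of retrieval

**Lemma 4.** *There are $R,r_1>0$, depending only on $\kappa$ and $\vartheta$, with the following property. Suppose that $\|z_0-v^*\|\le r_1$ and $\delta\le r_1$, and that either*

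*(a) $\rho<1$ and $\mathcal G(\lceil1/U\rceil,n)$ holds, or*

*(b) $|M_0-y_*e_1|\le R$ and $\mathcal G(1,n)$ holds.*

*Then, for $t\le n$,*

$$
\|v(t)-v^*\|\le C\big(e^{-cUt}\|z_0-v^*\|+\delta\big).
$$

*Proof.* Put

$$
x_t=|M_t-y_*e_1|\le5,\qquad w_t=z_t-v^*,\qquad Y_t^\pm=|\Pi_\pm w_t|\le4\|w_t\|,
$$

and $\eta_t=\nu_t+\delta\le5$. Equations (A.1), (A.5) and (A.8) give

$$
x_{t+1}\le\rho_0x_t+4\|w_t\|+C\eta_t,\qquad\rho_0<1.\tag{A.9}
$$

In case (a) this holds for every value of $x_t$, with $\rho_0=\rho$. In case (b) it holds with $\rho_0=(1+J\chi_*)/2$ as long as $x_t\le R$, where $R$ is chosen small. By convexity of the square,

$$
x_{t+1}^2\le\rho_0x_t^2+C\|w_t\|^2+C\eta_t.\tag{A.10}
$$

We also need bounds that are sharp to first order. Let $\mathcal E_t=x_t^2+\|w_t\|^2+\eta_t$. Write $z_tq_t=v^*q_t+w_tp^*+w_t(q_t-p^*)$ and note that $p^*=g(Xy_*e_1)$. Applying (A.5) to the first term and (A.4) to the last gives

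$$
x_{t+1}\le J\chi_*x_t+p_+Y_t^++p_-Y_t^-+C\mathcal E_t.\tag{A.11}
$$

Next, (A.6) reads $w_{t+1}=(1-U(a+q_t))w_t+U(1-v^*)(q_t-p^*)$. It follows that

$$
\|w_{t+1}\|\le(1-aU)\|w_t\|+Ux_t/\vartheta.\tag{A.12}
$$

Apply $\Pi_\pm$ to the same identity, after writing $q_tw_t=p^*w_t+(q_t-p^*)w_t$. By (A.1), (A.3) and (A.4),

$$
Y^\pm_{t+1}\le(1-U(a+p_\pm))Y_t^\pm+\tfrac12U(1-v_\pm)\chi_*x_t+CU\mathcal E_t.\tag{A.13}
$$

Let $\gamma=\frac12\vartheta(1-\chi_*G'(m))>0$, and consider

$$
\mathcal L_t=U(x_t+Ax_t^2)+v_+Y_t^++v_-Y_t^-+\gamma\|w_t\|.
$$

Combine (A.10)–(A.13) with these weights. The terms in $Y^\pm_t$ cancel because $v_\pm(a+p_\pm)=p_\pm$. By Lemma 1(a), the terms linear in $x_t$ add up to $-U\gamma x_t/\vartheta$. A sufficiently large constant $A$ absorbs the terms in $x_t^2$. We obtain

$$
\mathcal L_{t+1}-\mathcal L_t\le U\big[-\gamma x_t/\vartheta-\gamma a\|w_t\|+C\|w_t\|^2+C\eta_t\big].
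$$

Since $\mathcal L_t\le C(x_t+\|w_t\|)$, there is a constant $r'>0$ such that

$$
\mathcal L_{t+1}\le(1-cU)\mathcal L_t+CU\eta_t\tag{A.14}
$$

whenever $\|w_t\|\le r'$ and (A.9) applies.

Split the past into blocks of length $\ell$, where $\ell=\lceil1/U\rceil$ in case (a) and $\ell=1$ in case (b). Each block contributes at most $2\delta\ell$ to $\sum\eta_j$. As $U\ell\le2$,

$$
U\sum_{j<t}(1-cU)^{t-1-j}\eta_j\le\frac{2\delta U\ell}{1-(1-cU)^\ell}\le C\delta .
$$

Also $\mathcal L_0\le C(\|w_0\|+U)$, whatever the value of $x_0$. So, as long as (A.14) has applied at all earlier steps,

$$
\|w_t\|\le \mathcal L_t/\gamma\le C(e^{-cUt}\|w_0\|+\delta).
$$

For small $r_1$ this is below $r'$. In case (b), Eq. (A.9) then also gives $x_{t+1}\le\rho_0R+Cr_1\le R$. The induction therefore continues up to time $n$, and (A.8) completes the proof. ∎

Changing the sign of $\epsilon^1$ preserves the dynamics and the conclusions of Lemma 2. Hence Lemma 4(b) also holds with $(\tilde v,-y_*)$ in place of $(v^*,y_*)$. Its proof applies from any starting time.

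### E. Reversal in the fragile regime

**Lemma 5.** *Let $\kappa>K(m)$. There is $r_2>0$, depending only on $\kappa$ and $\vartheta$, with the following property. If $s(0)=\mathbf 1_-$, $\|v(0)-v^*\|\le r_2$ and $\delta\le r_2$, then on $\mathcal G(1,n)$,*

$$
\|v(t)-\tilde v\|\le C(e^{-cUt}+\delta)\qquad(t\le n).
$$

*Proof.* We construct a path to the antipattern and show that the network follows it.

*The path.* By Lemma 1(b), $f(y_0)=y_0-\gamma_0$ for some $y_0<0$ and $\gamma_0>0$. For $b$ in the box $\mathcal B=[0,v_+]\times[v_-,1]$ we have $-1<f_b\le f$, and $f_b$ is increasing and convex on $(-\infty,0]$. So $f_b$ has exactly one fixed point $\phi(b)$ in $(-\infty,y_0]$, and it lies in $(-1,y_0)$. By convexity,

$$
f_b'(\phi)\le\frac{f_b(y_0)-\phi}{y_0-\phi}\le1-\gamma_0 .
$$

The implicit function theorem shows that $\phi$ is smooth, increasing in $b_+$ and decreasing in $b_-$. Let $b(\cdot)$ solve

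$$
\dot b_\pm=(1-b_\pm)g(\pm\phi(b))-ab_\pm,\qquad b(0)=(v_+,v_-).\tag{A.15}
$$

Since $\phi<0<y_*$, the vector field points into $\mathcal B$ on its boundary.

We now use the standard argument for cooperative systems [19]. The pair $(-\dot b_+,\dot b_-)$ starts positive and solves a linear system with nonnegative off-diagonal coefficients, so it stays nonnegative. Thus $b$ converges to an equilibrium. There $\phi=G(\tanh(\phi/\vartheta))$ and $\phi<0$. The uniqueness in Eq. (3) forces $\phi=-y_*$ and $[b]=\tilde v$. Fix $S\ge1$ such that, from time $S$ on,

$$
|\phi(b)+y_*|\le R/2,\qquad\|[b]-\tilde v\|\le r_1/2 .
$$

*Following the path.* Now put $x_t=|M_t-\phi(b(Ut))e_1|$ and $w_t=z_t-[b(Ut)]$. Equations (A.1), (A.5), (A.6) and (A.8), together with $U\le\delta$, give

$$
x_{t+1}\le(1-\gamma_0+Cx_t)x_t+4\|w_t\|+C\delta,
$$

$$
\|w_{t+1}\|\le\|w_t\|+U(x_t/\vartheta+C\delta).
$$

Let $E_t=\max\{x_t,\ A'(\|w_t\|+\delta)\}$, where $A'\ge1$ is a large constant. While $x_t$ is small enough that $Cx_t\le\gamma_0/2$, the first inequality gives $x_{t+1}\le E_t$. The second then gives $E_{t+1}\le(1+CU)E_t$.

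Let $t_1=\lceil S/U\rceil$. The product of these factors up to time $t_1$ is at most $e^{C(S+1)}$. So there is a constant $\varepsilon>0$ such that $E_j\le\varepsilon$ at some time $j\le t_1$ implies $E_{t_1}\le\frac12\min\{R,r_1\}$.

*Reaching the path.* By (A.3), $|M_0+v_-e_1|\le Cr_2$. Since $f$ is increasing and exceeds $-v_-$ everywhere, the iterates $f^j(-v_-)$ increase to its lowest fixed point, which is $\phi(b(0))$. Fix $j$ such that the remaining distance is at most $\varepsilon/2$.

During the first $j$ steps, $\|z_t-v^*\|\le C(j+1)r_2$. Iterating (A.5) and (A.8), with $\lambda\le1/\vartheta$, gives

$$
|M_j-f^j(-v_-)e_1|\le C_jr_2,
$$

where $C_j$ depends also on $j$. Moreover $|b(Uj)-b(0)|\le Cjr_2$. For small $r_2$ we therefore have $E_j\le\varepsilon$ and $j\le t_1$.

Lemma 4(b) for the antipattern now applies from time $t_1$ and gives the claim for $t\ge t_1$. For $t<t_1$ the claim holds after enlarging $C$. ∎

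### F. Conclusion

Take $r\le D/2$, and in the fragile regime also $r\le r_2/2$. Choose $\delta$ small compared with $r$ and with the constants above. Then choose $\alpha_0$ and $U_0$ to satisfy Lemma 2 and the standing assumptions, and choose $c_0$ small compared with $\delta^2$ and $c_1$.

By (A.3), the synaptic overlaps of $v^*$ and $\tilde v$ are within $\delta$ of $D$ and $-D$. So $\Lambda>0$ during retrieval of the pattern, and $\Lambda<0$ during retrieval of the antipattern.

The fields in Eq. (1) have norm at most 8, and $g(\pm y)\ge\frac12e^{-2|y|/\vartheta}$. Hence every configuration $\sigma$ satisfies

$$
\Pr[s(t+1)=\sigma\mid\text{history}]\ge e^{-N(\ln2+16/\vartheta)}.\tag{A.16}
$$

*Protected regime, lower bound.* Since $\|z_0-v^*\|\le CU$, Lemma 4(a) gives retrieval at all $t\le n$ on $\mathcal G(\lceil1/U\rceil,n)$, for any $s(0)$. Take $n=\lceil2e^{c_0N/U}\rceil$ and use (A.7).

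With an adversary, split $\zeta_t$ into the fluctuation of the original draw and the change made by overwriting. The probability estimate of Lemma 3 applies to the first part. The second adds at most $4c_0\ell$ to each block sum of $\nu_t$, and at most $c_0/(1-e^{-a})$ to $\|B_t\|$. The event $\mathcal G$ therefore holds with $2\delta$ in place of $\delta$, which is enough.

*Protected regime, upper bound.* Suppose that $s=\mathbf 1_-$ for $L=\lceil C/U\rceil$ consecutive steps, with $C$ large. By Eq. (2), from any state this brings $v$ close to $U$ on the sites of $\mathbf 1_+$, and close to $(1+aU)/(1+a)$ on the others. Then $\Lambda<0$. By (A.16), the expected erasure time is at most $(L+1)e^{CNL}\le e^{C_0N/U}$.

*Fragile regime, lower bound.* By (A.5) and the one-step estimate in the proof of Lemma 3, we have $|M_0-y_*e_1|\le3\delta\le R$ except with probability $e^{-\delta^2N/32}$. Apply Lemma 4(b) and (A.7) with $n=\lceil2e^{c_0N}\rceil$.

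*Fragile regime, reversal and upper bound.* Lemma 5 gives retrieval of the antipattern on $\mathcal G(1,n)$ for $L\le t\le n$. Here $L=\lceil C_r/U\rceil$, and $C_r$ depends also on $r$. Since $1/U\le e^{c_0N}$, Eq. (A.7) proves the statement about reversal.

Now let $t$ be any time of retrieval. Then $\|v(t+1)-v^*\|\le r+CU\le r_2$, and $s(t+1)=\mathbf 1_-$ with conditional probability at least $e^{-CN}$. By the Markov property and Lemma 5, erasure occurs by time $t+L+1$ with conditional probability at least $\frac12e^{-CN}$.

Make such a trial at the first time of retrieval, then at the first time of retrieval at least $L+2$ steps later, and so on. The expected number of trials before erasure is at most $2e^{CN}$. Each trial accounts for at most $L+2$ steps of retrieval. Thus

$$
\mathbb E\,\mathcal T\le2(L+2)e^{CN}\le e^{C_0N}.\qquad∎
$$
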